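\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{#1\right\}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\SG{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A smoothness threshold]{Sub-gaussian concentration of norms: a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\in\R^n$ have independent, centered coordinates with unit variance and sub-gaussian norm at most $K$. Rudelson and Vershynin proved that $\|AX\|_2$ has sub-gaussian fluctuations on the scale $\|A\|$. We show that this remains true in all normed spaces with modulus of smoothness $O(\rho)$ if and only if $\int_0^1\rho(\tau)^2\tau^{-3}\,d\tau<\infty$. In particular, it fails for uniformly smooth, uniformly convex norms on $\ell_2$ that are arbitrarily close to the Euclidean one. We also bound the $p$-th central moment of the norm in terms of $\rho$, $K$ and $n/p$. For $p\ge2$, $K\ge4$ and $n\ge K^4p$, spaces with comparable modulus attain this bound up to an absolute constant.
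\end{abstract}

\maketitle

\section{The smoothness threshold}

A widely used consequence of the Hanson--Wright inequality, due to Rudelson and Vershynin \cite[Theorem 2.1]{RV}, is the dimension-free concentration of $\|AX\|_2$ for a fixed matrix $A$ and a vector $X$ with independent standardized sub-gaussian coordinates. If the coordinates are Gaussian or bounded, any norm can replace the Euclidean one. For general sub-gaussian coordinates the $\ell_\infty$ norm cannot, so some property of the Euclidean norm is needed. In this note we show that smoothness is enough, and we construct examples that show exactly how much of it is required. We then find the size of the fluctuations on both sides of the threshold, and give two applications.

We write $X\in\SG(K)$ if the coordinates of $X$ are independent and
$$
\E X_i=0,\qquad \E X_i^2=1,\qquad \E\exp(X_i^2/K^2)\le2.
$$
The last condition says that $\|X_i\|_{\psi_2}\le K$. We then have $K\ge1$ and $\|X_i\|_{L^r}\le CK\sqrt r$ for $r\ge1$. The letters $C,c,C_0,\dots$ stand for positive absolute constants. All spaces are real, and $\|A\|$ is the norm of a linear map $A$ from $\ell_2^n$ to its target space. A seminorm is \emph{unconditional} if it depends only on the numbers $|x_i|$; it is then nondecreasing in each of them. For symmetrization, the contraction principle, Kahane's inequality and Gaussian concentration we refer to \cite{LT}.

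The modulus of smoothness of a normed space $E$ is
$$
\rho_E(\tau)=\sup\Big\{\frac{\|u+v\|+\|u-v\|}2-1:\ \|u\|=1,\ \|v\|=\tau\Big\},
$$
and $E$ is uniformly smooth if $\rho_E(\tau)=o(\tau)$ as $\tau\to0$. If $\dim E\ge2$, then $\rho=\rho_E$ is convex and
\begin{equation}\label{eq: admissible}
\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau,\qquad
\frac{\rho(\sigma)}{\sigma^2}\le C_0\frac{\rho(\tau)}{\tau^2}\quad\text{for }0<\tau\le\sigma;
\end{equation}
see \cite{F} and \cite[Section 1.e]{LTz}. By a \emph{modulus} we mean any convex function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ that satisfies \eqref{eq: admissible}. We attach to it
$$
\omega(\tau)=\frac{\rho(\tau)}\tau,\qquad \kappa=1-\rho(1),\qquad
D(\rho)=\int_0^1\frac{\rho(\tau)^2}{\tau^3}\,d\tau .
$$
The function $\omega$ is nondecreasing and at most $1$, and $0\le\kappa\le2-\sqrt2$. Since $\rho$ is $1$-Lipschitz, $\rho(\tau)\ge\tau-\kappa$ on $[0,1]$. Hence $\omega(\tau)\ge2/5$ for $\tau\ge2\kappa$, and \eqref{eq: admissible} gives
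\begin{equation}\label{eq: omega lower}
\omega(\tau)\ge c\min(1,\tau/\kappa),\qquad\tau>0.
\end{equation}
If $\kappa=0$, then $\omega\equiv1$ and $D(\rho)=\infty$.

\begin{theorem}[Smoothness threshold]\label{thm: threshold}
Let $\rho$ be a modulus.
\begin{enumerate}[(i)]
\item Suppose $D(\rho)=\infty$, and let $0<\delta\le1$. There is a uniformly smooth, uniformly convex, unconditional norm $\|\cdot\|_F$ on $\ell_2$ with
$$
\|x\|_2\le\|x\|_F\le(1+\delta)\|x\|_2,\qquad\rho_F\le(1+\delta)\rho,
$$
and there is an i.i.d.\ symmetric sequence $(X_i)\in\SG(4)$, such that
$$
\sup_n\ \Var\big\|(X_1,\dots,X_n,0,0,\dots)\big\|_F=\infty.
$$
\item Suppose $D(\rho)<\infty$. Let $\rho_E\le\rho$, let $A:\R^n\to E$ be linear, and let $X\in\SG(K)$. Then for all $t\ge0$,
$$
\Pr{\big|\|AX\|_E-\E\|AX\|_E\big|>t}
\le2\exp\Big(-\frac{c\kappa t^2}{K^2(1+\log K+D(\rho))\|A\|^2}\Big).
$$
\end{enumerate}
\end{theorem}

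\begin{remark}
If $\rho(\tau)$ is of order $\tau\log^{-\alpha}(1/\tau)$ near zero, the threshold is $\alpha=1/2$, and concentration fails at the threshold itself. The theorem concerns the class of all norms with a given modulus. An individual norm may concentrate without being smooth, as every fixed finite-dimensional norm does.
\end{remark}

\begin{remark}[Related results]
For the Euclidean norm, Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} lowered the factor $K^2$ of \cite{RV} to $K\sqrt{\log K}$ and showed this to be optimal.

For arbitrary convex Lipschitz functions, sub-gaussian tails do not imply dimension-free concentration \cite{A}; the laws that have this property are described in \cite{GRSST}. Huang and Tikhomirov \cite{HT} found the optimal tail bound for convex $1$-Lipschitz functions of independent sub-gaussian variables. Its exponent is $-ct^2/(K^2\log(2+K^2n/t^2))$. Their extremal example is the Euclidean norm of a sparse vector, whose coordinates have variance much smaller than $K^2$. With unit variances and bounded $K$, the usual obstruction is the $\ell_\infty$ norm; compare \cite[Theorem 1.2]{LS}. We know of no earlier counterexample with a uniformly smooth norm. Theorem~\ref{thm: moments} below has the bounds of \cite{JLPY} and \cite{HT}, for norms of vectors in $\SG(K)$, as its two extreme cases.

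Several ingredients are borrowed. Rare coordinates of size $\sqrt{\log m}$ and probability $1/m$ appear in \cite{HT,JLPY}, and dyadic truncation appears in \cite{HT}. The first step of our upper bound is a gradient-dependent form of Talagrand's inequality \cite{T}, in the spirit of \cite{BNT,AS}. It separates large and small coefficients as in \cite{MS}. The second step contains two facts of a classical kind from the geometry of smooth spaces, which we prove in the form we need.
\end{remark}

All our lower bounds for a given modulus come from one lemma. It says that rare large coordinates of different sizes contribute additively to the variance.

\begin{lemma}[Rare large coordinates]\label{lem: rare}
Let $p\ge2$, and let $X\in\R^n$ have i.i.d.\ sub-gaussian coordinates. For each $\ell$ in a finite set, take $k_\ell\ge p$ blocks $I_{\ell j}\subset\{1,\dots,n\}$ of size $m_\ell\ge4$, all blocks being disjoint. Let $L_\ell>0$, $a_\ell,\tau_\ell\ge0$ and $2\le r_\ell\le\infty$. Given unconditional seminorms $B$ and $f_0$, put
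\begin{equation}\label{eq: NM}
N_\ell(x)^2=\sum_{j=1}^{k_\ell}\|x_{I_{\ell j}}\|_{r_\ell}^2,\qquad
M_\ell(x)^2=\tau_\ell B(x)^2+N_\ell(x)^2,
\end{equation}
and $f=f_0+\sum_\ell a_\ell M_\ell$. Assume that for all $\ell$ and $j$:
\begin{enumerate}[(a)]
\item $\Pr{|X_1|=L_\ell}=1/m_\ell$ and $\Pr{|X_1|\ge L_\ell}\le2/m_\ell$;
\item almost surely, $\|X_{I_{\ell j}}\|_\infty<L_\ell$ implies $\|X_{I_{\ell j}}\|_{r_\ell}^2\le L_\ell^2/2$;
\item $\E M_\ell(X)^2\le Ck_\ell L_\ell^2$.
\end{enumerate}
Then
$$
\|f(X)-\E f(X)\|_{L^p}\ge c\sqrt p\,V,\qquad\text{where }V^2=\sum_\ell a_\ell^2L_\ell^2.
$$
\end{lemma}

\begin{proof}
We make the large coordinates slightly more frequent. Assume $V>0$, and set $h_\ell=\sqrt{p/k_\ell}\,a_\ell L_\ell/V\le1$. For $i$ in a block of level $\ell$, let $Y_i=\max(|X_i|,\zeta_iL_\ell)$, where the $\zeta_i$ are Bernoulli variables with mean $h_\ell/m_\ell$, independent of each other and of $X$. For other $i$ let $Y_i=|X_i|$.

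The law of $Y_i$ has a density with respect to that of $|X_i|$. By (a), it equals $1-h_\ell/m_\ell$ below $L_\ell$, lies in $[1,1+h_\ell]$ at $L_\ell$, and equals $1$ above $L_\ell$. Its variance is thus at most $2h_\ell^2/m_\ell$. So the density $\varphi$ of $Y$ with respect to $(|X_i|)$ satisfies
$\|\varphi\|_{L^2}^2\le\exp(2\sum_\ell k_\ell h_\ell^2)=e^{2p}$.
Since $\|\varphi\|_{L^1}=1$, we get $\|\varphi\|_{L^{p/(p-1)}}\le\|\varphi\|_{L^2}^{2/p}\le e^2$. By H\"older's inequality,
\begin{equation}\label{eq: tilt}
\E f(Y)-\E f(X)\le e^2\|f(X)-\E f(X)\|_{L^p}.
\end{equation}

To bound the left side from below, fix a level and drop its index. Let $T$ count the blocks on which all $|X_i|<L$, and let $T'$ count those among them on which some $\zeta_i=1$. By monotonicity and (b), $M(Y)^2\ge M(X)^2+T'L^2/2$. As $T'\le k$, this gives
$$
M(Y)-M(X)\ge\frac{T'L^2}{4W},\qquad W:=\big(M(X)^2+kL^2\big)^{1/2}.
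$$
We have $\E(T'\,|\,X)\ge(1-e^{-h})T\ge hT/2$. By (a), $\E T\ge k(1-2/m)^m\ge k/16$, so $\E\sqrt T\ge\sqrt k/16$. The Cauchy--Schwarz inequality and (c) yield
$$
\E\frac TW\ge\frac{(\E\sqrt T)^2}{\E W}\ge\frac{c\sqrt k}L .
$$
Thus $\E M(Y)-\E M(X)\ge chL\sqrt k$. Since $f_0(Y)\ge f_0(X)$, the left side of \eqref{eq: tilt} is at least $c\sum_\ell a_\ell h_\ell L_\ell\sqrt{k_\ell}=c\sqrt p\,V$.
\end{proof}

Part (ii) of Theorem~\ref{thm: threshold} will follow from Theorem~\ref{thm: moments}. We now prove part (i).

\begin{proof}[Proof of Theorem~\ref{thm: threshold}(i)]
Steps 1--4 work for any modulus $\rho$ and any parameters $2\le q<\infty$ and $K\ge4$, and they will be used again in Section~\ref{s: lower}. Here we need only $q=2$ and $K=4$.

\medskip
{\bf Step 1: the distribution.} For $\ell\ge1$ define
\begin{gather*}
m_1=\lceil(Kq)^{2q}\rceil,\qquad m_{\ell+1}=m_\ell^4,\qquad s_\ell=\log m_\ell=4^{\ell-1}s_1,\\
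L_\ell^2=K^2s_\ell/2,\qquad r_\ell=4s_\ell,\qquad\tau_\ell=m_\ell^{-4/q}.
\end{gather*}
Then $\tau_1\le(Kq)^{-8}$ and $\tau_{\ell+1}=\tau_\ell^4$. Both $q$ and $s_\ell/q$ are at most $e^{s_\ell/q}$, so
\begin{equation}\label{eq: r}
q\le r_\ell\le4\tau_\ell^{-1/2}.
\end{equation}
As $m_1\ge16K^4\ge4096$, we have $\sum_\ell L_\ell^2/m_\ell\le\sum_\ell s_\ell/(8\sqrt{m_\ell})<1$. Let the $X_i$ be i.i.d.\ and symmetric, with $|X_i|=L_\ell$ with probability $1/m_\ell$ for each $\ell$, and $|X_i|=b$ otherwise. Here $b\in(0,1]$ is chosen to make $\E X_i^2=1$. Since
$$
\E\exp(X_i^2/K^2)\le e^{1/16}+\sum_\ell m_\ell^{-1/2}\le2,
$$
this sequence belongs to $\SG(K)$.

\medskip
{\bf Step 2: the blocks.} Partition the coordinates into blocks $I_{\ell j}$, with $k_\ell$ blocks of size $m_\ell$; the numbers $k_\ell\ge0$ will be chosen later. Put
$$
B(x)^2=\sum_{\ell,j}\|x_{I_{\ell j}}\|_q^2,
$$
and define $N_\ell$ and $M_\ell$ by \eqref{eq: NM}. Then $N_\ell\le B\le\|\cdot\|_2$ and $M_\ell\le2B$. For $q=2$, the norm $B$ is Euclidean.

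We check the hypotheses of Lemma~\ref{lem: rare}. Condition (a) is clear. Condition (b) holds because $|X_i|<L_\ell$ forces $|X_i|\le L_\ell/2$, and $m_\ell^{2/r_\ell}=\sqrt e<2$. For (c), let $G$ be a finite set of levels, and suppose that for some $R$,
\begin{equation}\label{eq: k}
R\tau_\ell\ge p\quad\text{and}\quad k_\ell=\lceil R\tau_\ell\rceil\qquad\text{for all }\ell\in G.
\end{equation}
Let $X$ consist of the variables $X_i$ on the blocks of these levels and on at most $R$ further coordinates, and of zeros elsewhere. For $r\ge2$ and a block $I$ we have $\E\|X_I\|_r^2\le CK^2r|I|^{2/r}$. Taking $r=r_\ell$ and $r=q$, and using $K^2q\le L_1^2$, we obtain
$$
\E N_\ell(X)^2\le Ck_\ell L_\ell^2,\qquad
\E B(X)^2\le R+CL_1^2\sum_{\ell\in G}k_\ell\tau_\ell^{-1/2}\le CL_1^2R.
$$
Therefore (c) holds for every $\ell\in G$.

\medskip
{\bf Step 3: the weights.} Take any nonincreasing sequence with $0\le\omega_\ell\le\omega(\tau_\ell)$. Let $d_\ell=\omega_\ell-\omega_{\ell+1}$. Set $a_\ell=d_\ell$ if $d_\ell\ge4^{-\ell}$, and $a_\ell=0$ otherwise. Clearly $\sum_\ell a_\ell\le1$. We claim that for all $\tau>0$ and $\Lambda\ge1$,
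\begin{gather}
\sum_\ell a_\ell\min(1,\tau/\tau_\ell)\le C\omega(\tau),\label{eq: weights small}\\
\sum_{\ell\le\Lambda}4^\ell\omega_\ell^2\le C\Big(1+4^\Lambda\omega_{\Lambda+1}^2+\sum_{\ell\le\Lambda}4^\ell a_\ell^2\Big).\label{eq: weights large}
\end{gather}
In \eqref{eq: weights small}, the terms with $\tau_\ell\le\tau$ sum to at most $\omega(\tau)$ by telescoping. If any other term is nonzero, let $j$ be the largest index with $\tau_j>\tau$ and $a_j>0$. Then
$$
\sum_{\ell<j}\frac{a_\ell}{\tau_\ell}\le\tau_j^{-1/4}\le\frac{4^{-j}}{\tau_j}\le\frac{a_j}{\tau_j}.
$$
So the other terms sum to at most $2\tau\omega(\tau_j)/\tau_j\le2C_0\omega(\tau)$, by \eqref{eq: admissible}.

For \eqref{eq: weights large}, multiply $\omega_\ell^2\le2d_\ell^2+2\omega_{\ell+1}^2$ by $4^\ell$, sum over $\ell\le\Lambda$ and rearrange. This bounds the left side by $4\sum_{\ell\le\Lambda}4^\ell d_\ell^2+4^{\Lambda+1}\omega_{\Lambda+1}^2$. Finally, $d_\ell^2\le a_\ell^2+16^{-\ell}$.

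\medskip
{\bf Step 4: the norm and its smoothness.} For $0\le\eta\le1/2$ define
$$
\|x\|_F=B(x)+\eta\sum_\ell a_\ell M_\ell(x),\qquad\text{so that}\quad B\le\|\cdot\|_F\le(1+2\eta)B.
$$
Fix $u,v$ with $\|u\|_F=1$ and $\|v\|_F=\tau$. Then $(1+2\eta)^{-1}\le B(u)\le1$ and $\tau/2\le B(v)\le\tau$. For a seminorm $N$, write $\Delta N=\frac12(N(u+v)+N(u-v))-N(u)$. Always $\Delta N\le N(v)$. We use the inequality
$$
\|x+y\|_r^2+\|x-y\|_r^2\le2\|x\|_r^2+2(r-1)\|y\|_r^2,\qquad2\le r<\infty,
$$
see \cite{BCL}. Summing it over blocks gives
\begin{equation}\label{eq: Delta B}
\Delta B\le\sqrt{B(u)^2+(q-1)\tau^2}-B(u)\le(1+2\eta)\big(\sqrt{1+(q-1)\tau^2}-1\big)\le q\tau^2 .
\end{equation}
It also gives $M_\ell(u+v)^2+M_\ell(u-v)^2\le2M_\ell(u)^2+4r_\ell\tau^2$. Since $M_\ell(u)\ge\sqrt{\tau_\ell}/2$, it follows from \eqref{eq: r} that $\Delta M_\ell\le r_\ell\tau^2/M_\ell(u)\le8\tau^2/\tau_\ell$. Moreover $\Delta M_\ell\le2\tau$. By \eqref{eq: weights small},
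\begin{equation}\label{eq: Delta F}
\Delta\|\cdot\|_F\le\Delta B+8\eta\tau\sum_\ell a_\ell\min(1,\tau/\tau_\ell)\le\Delta B+C\eta\rho(\tau).
\end{equation}
None of these estimates depends on the numbers $k_\ell$.

\medskip
{\bf Step 5: unbounded variance.} Let $q=2$, $K=4$ and $\omega_\ell=\min(\omega(\tau_\ell),2^{-\ell})$. By \eqref{eq: admissible}, \eqref{eq: Delta B} and \eqref{eq: Delta F}, we have $\rho_F\le(1+C\eta)\rho$. Taking $\eta=c\delta$ gives both required bounds on the norm. The sum in \eqref{eq: Delta F} tends to $0$ with $\tau$, so $F$ is uniformly smooth. It is also uniformly convex. Indeed, if $\|u\|_F=\|v\|_F=1$ and $\|u+v\|_F\to2$, then $\|u\|_2+\|v\|_2-\|u+v\|_2\to0$. So the angle between $u$ and $v$ tends to zero, and $u-v\to0$.

The integral of $\omega(\tau)^2/\tau$ over $[\tau_{\ell+1},\tau_\ell]$ is at most $C4^\ell\omega(\tau_\ell)^2$. Thus $D(\rho)=\infty$ implies
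$$
\sum_\ell4^\ell\omega_\ell^2=\sum_\ell\min\big(4^\ell\omega(\tau_\ell)^2,1\big)=\infty.
$$
By \eqref{eq: weights large}, $\sum_\ell a_\ell^2L_\ell^2=\infty$. Split the levels into consecutive finite intervals $G_1,G_2,\dots$ with $\sum_{\ell\in G_\nu}a_\ell^2L_\ell^2\ge\nu$.

We lay out the blocks from left to right. Suppose the levels in $G_1,\dots,G_{\nu-1}$ occupy the first $n_{\nu-1}$ coordinates. Choose $R\ge n_{\nu-1}$ and the numbers $k_\ell$, $\ell\in G_\nu$, so that \eqref{eq: k} holds with $p=2$. This determines $n_\nu$. Apply Lemma~\ref{lem: rare} in $\R^{n_\nu}$ to the levels in $G_\nu$, with weights $\eta a_\ell$, putting all other terms of the norm into $f_0$. It gives
$$
\Var\|(X_1,\dots,X_{n_\nu},0,\dots)\|_F\ge c\eta^2\nu .
$$
Since $\nu$ is arbitrary, part (i) follows.
\end{proof}

\section{The size of the fluctuations}

The dependence on the modulus, the dimension and the sub-gaussian norm is captured by a single quantity. With $\log_+=\max(\log,0)$, define
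$$
\Gamma(N)=\Gamma_{\rho,K}(N)=\Big(1+\int_0^{\log_+N}\omega(Ke^{-\kappa s})^2\,ds\Big)^{1/2}.
$$

\begin{theorem}[Sharp moment bounds]\label{thm: moments}
Let $\rho$ be a modulus and let $p\ge2$.
\begin{enumerate}[(i)]
\item Let $\rho_E\le\rho$, let $A:\R^n\to E$ be linear, $y\in E$ and $X\in\SG(K)$. Then
$$
\big\|\,\|AX-y\|_E-\E\|AX-y\|_E\big\|_{L^p}\le CK\sqrt p\;\Gamma(n/p)\,\|A\|.
$$
\item Let $K\ge4$ and $n\ge K^4p$. There are a normed space $F$ with $\rho_F\le C\rho$ and $1-\rho_F(1)\ge c\kappa$, a linear map $A:\R^n\to F$ with $\|A\|\le1$, and a vector $X\in\SG(K)$ with i.i.d.\ symmetric coordinates, such that
$$
\big\|\,\|AX\|_F-\E\|AX\|_F\big\|_{L^p}\ge cK\sqrt p\;\Gamma(n/p).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
The two conditions on $F$ imply $\Gamma_{\rho_F,K}\le C\Gamma_{\rho,K}$. So $F$ attains the bound (i), applied with its own modulus, up to an absolute constant. If $\kappa>0$, the substitution $\tau=Ke^{-\kappa s}$ shows that
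\begin{equation}\label{eq: Gamma bounded}
\Gamma(N)^2\le1+\kappa^{-1}\big(\log K+D(\rho)\big)\qquad\text{for all }N.
\end{equation}
Together with Markov's inequality, this proves Theorem~\ref{thm: threshold}(ii).
\end{remark}

\begin{remark}
For a Hilbert space, \eqref{eq: Gamma bounded} gives the factor $K\sqrt{1+\log K}$ of \cite{JLPY}. For $\rho(\tau)=\tau$ we have $\Gamma(n/p)^2=1+\log_+(n/p)$, which is the logarithm of \cite{HT}. In between, fix $K$ and suppose that $\rho(\tau)$ is of order $\tau\log^{-\alpha}(1/\tau)$ near zero. Then the largest variance grows like $(\log n)^{1-2\alpha}$ for $0<\alpha<1/2$, and like $\log\log n$ for $\alpha=1/2$.
\end{remark}

The idea behind (i) is that large coordinates do harm only if the gradient of the norm is correlated with them. Resampling them moves $AX$ by a small fraction of its length. By smoothness the gradient changes little, and afterwards it is independent of these coordinates.

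\begin{proof}[Proof of Theorem~\ref{thm: moments}(i)]
We may assume that $E$ is finite-dimensional and $\|A\|=1$. Put $f(x)=\|Ax-y\|$. Fix $t\ge1$, and for $x,w\in\R^n$ define
$$
Q(x,w)=\sum_ix_i^2\min(1,t^2w_i^2).
$$

\medskip
{\bf Step 1: reduction to the gradient.} Let $\psi$ be a convex function on $\R^n$, with a Borel choice of subgradients $w(x)$ such that $\|w(x)\|_2\le1$. Let $Y$ have independent coordinates, and let $Y'$ be an independent copy. We claim that for $R>0$,
\begin{equation}\label{eq: gradient}
\Pr{|\psi(Y)-\psi(Y')|>4R}\le8e^{-t^2/4}+6\,\Pr{Q(Y-Y',w(Y))>R^2}.
\end{equation}
We use Talagrand's inequality \cite[Theorem 4.1.1]{T}: if $\sigma$ is uniform on $\{0,1\}^n$ and $U\subset\{0,1\}^n$ is nonempty, then
$$
\Pr{\sigma\in U}\cdot\Pr{\operatorname{dist}(\sigma,\operatorname{conv}U)>t}\le e^{-t^2/4},
$$
where the distance is Euclidean.

For $z\in[0,1]^n$, let $Y^z$ have coordinates $Y_i+z_i(Y_i'-Y_i)$. For an independent uniform $\sigma$, the pair $(Y^\sigma,Y^{1-\sigma})$ is distributed as $(Y,Y')$. Condition on $Y$ and $Y'$. The function $\Psi(z)=\psi(Y^z)$ is convex; let $\mu$ be a median of $\Psi(\sigma)$. Call $\sigma$ good if $Q(Y-Y',w(Y^\sigma))\le R^2$, and let $\pi$ be the probability that it is not.

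Suppose that $\sigma$ is good and $\|\sigma-z\|_2\le t$ for some $z\in\operatorname{conv}U$. With $w=w(Y^\sigma)$,
$$
\Psi(\sigma)-\max_U\Psi\le\Psi(\sigma)-\Psi(z)\le\sum_i|w_i|\,|Y_i-Y_i'|\,|\sigma_i-z_i|\le2R.
$$
The last bound is the Cauchy--Schwarz inequality applied twice. Where $|w_i|>1/t$ we use $|\sigma_i-z_i|\le1$ and $\|w\|_2\le1$, and elsewhere we use $\|\sigma-z\|_2\le t$.

Taking $U=\{\Psi\le\mu\}$ gives $\Pr{\Psi(\sigma)>\mu+2R}\le2e^{-t^2/4}+\pi$. Taking $U=\{\Psi<\mu-2R\}$ gives $\Pr{\sigma\in U}(\frac12-\pi)\le e^{-t^2/4}$, so $\Pr{\sigma\in U}\le2e^{-t^2/4}+2\pi$. Apply both bounds to $\sigma$ and to $1-\sigma$, and average over $Y,Y'$. This proves \eqref{eq: gradient}.

\medskip
{\bf Step 2: two consequences of smoothness.} Let $J(u)\in E^*$ be a Borel choice of norm-one functionals with $\langle J(u),u\rangle=\|u\|$. For $u\ne0$ and $u'\ne u$,
\begin{equation}\label{eq: J}
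\|J(u)-J(u')\|\le4\omega\big(2\|u-u'\|/\|u\|\big).
\end{equation}
To see this, rescale so that $\|u\|=1$. Let $\|v\|=\tau:=\|u-u'\|$ and $z=u'+v-u$. Then
$\|u+z\|\le2+2\rho(2\tau)-\|u-z\|\le1+\langle J(u),z\rangle+2\rho(2\tau)$. Hence
$$
\langle J(u'),v\rangle\le\|u+z\|-\|u'\|\le\|u+z\|-\langle J(u),u'\rangle\le\langle J(u),v\rangle+2\rho(2\tau),
$$
and \eqref{eq: J} follows by taking the supremum over $v$.

Next, let $\e_i$ be independent random signs and let $M=\E\|\sum_i\e_iAe_i\|$. For independent Bernoulli variables $\xi_i$ with mean $\theta\in(0,1]$, we claim that
\begin{equation}\label{eq: thinning}
\E\Big\|\sum_i\xi_i\e_iAe_i\Big\|\le C\theta^{c\kappa}M.
\end{equation}
Since $\rho(\tau)\le(1-\kappa)\tau$ on $[0,1]$, all $u,v\in E$ satisfy
$$
\tfrac12\big(\|u+v\|+\|u-v\|\big)\le\|u\|+\|v\|-\kappa\min(\|u\|,\|v\|).
$$
Apply this to two independent copies $U,U'$ of a sum $\sum_i\e_iv_i$, where $v_i\in E$. Both $(U\pm U')/2$ are distributed as $\sum_i\xi_i\e_iv_i$ with $\theta=1/2$. The Kahane and Paley--Zygmund inequalities give $\E\min(\|U\|,\|U'\|)\ge c\E\|U\|$. So deleting each term with probability $1/2$ multiplies the expected norm by at most $1-c\kappa$. Iterating proves \eqref{eq: thinning} for $\theta=2^{-j}$, and monotonicity in $\theta$ gives the general case.

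Finally we compare $M$ with $h:=\frac12\E f(X)$. Let $X'$ be an independent copy of $X$. By H\"older's inequality, $\E|X_i-X_i'|\ge\E|X_i|\ge(\E X_i^4)^{-1/2}\ge c/K^2$. Jensen's inequality and the contraction principle now give
\begin{equation}\label{eq: h}
4h\ge\E\|A(X-X')\|\ge cM/K^2 .
\end{equation}

\medskip
{\bf Step 3: resampling the large coordinates.} We construct vectors $X^1,X^2,\dots$, independently in each coordinate, so that $X_i^\ell$ has the law of $X_i$ conditioned on $|X_i|\le2^\ell K$. Given the construction up to $X^\ell$, draw new independent Bernoulli variables $\xi_i^\ell$ with
$$
\E\xi_i^\ell=\Pr{|X_i|>2^\ell K\ \big|\ |X_i|\le2^{\ell+1}K}\le2e^{-4^\ell}.
$$
If $\xi_i^\ell=0$, keep $X_i^{\ell+1}=X_i^\ell$. Otherwise draw $X_i^{\ell+1}$ from the law of $X_i$ conditioned on $2^\ell K<|X_i|\le2^{\ell+1}K$. The sequence stabilizes almost surely. Its limit has the law of $X$, and we identify it with $X$. Put $Y^\ell=X^\ell-\E X^\ell$.

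Let $g$ be a standard Gaussian vector. Let $\phi_\ell(x)=\sign(x)(|x|-2^{\ell-2})_+$, applied to vectors coordinatewise, and put $\alpha_\ell=\E\|A\phi_\ell(g)\|$. If $X_i\ne X_i^\ell$, then $|X_i|>2^\ell K\ge|X_i^\ell|$. So for $u\ge0$ and $v=\max(u/(2K),2^\ell)\ge2$,
$$
\Pr{|X_i-X_i^\ell|>u}\le2e^{-v^2}\le\Pr{|g_i|>v/2}\le\Pr{8K|\phi_\ell(g_i)|>u}.
$$
The vector $X-Y^\ell$ is $X-X^\ell$ minus its mean, and $\phi_\ell$ is $1$-Lipschitz. Symmetrization, contraction and Gaussian concentration therefore bound the $L^r$ norm of $\|A(X-Y^\ell)\|$ by $CK(\alpha_\ell+\sqrt r)$ for every $r\ge1$. Consequently,
\begin{equation}\label{eq: resample}
\Pr{\|A(X-Y^\ell)\|>CK(\alpha_\ell+u)}\le e^{-u^2},\qquad u\ge1.
\end{equation}

We have two bounds on $\alpha_\ell$. The first is $\alpha_\ell\le\E\|\phi_\ell(g)\|_2\le C\sqrt n\,e^{-c4^\ell}$. For the second, write $\phi_\ell(x)=\int_{2^{\ell-2}}^\infty\sign(x)\mathbf 1_{\{|x|>u\}}\,du$ and use \eqref{eq: thinning}:
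$$
\alpha_\ell\le CM\int_{2^{\ell-2}}^\infty e^{-c\kappa u^2}du\le\beta_\ell:=C_1M\kappa^{-1}2^{-\ell}e^{-c_1\kappa4^\ell}.
$$
If $\kappa=0$, we read this as $\beta_\ell=\infty$.

Let $\Lambda\ge1$ be the smallest index with $\alpha_\Lambda\le t$. The first bound gives
\begin{equation}\label{eq: Lambda}
4^\Lambda\le C\big(1+\log_+(n/t^2)\big).
\end{equation}
The second gives $\beta_\ell\ge2^{\Lambda-1-\ell}\beta_{\Lambda-1}\ge2^{\Lambda-1-\ell}t$ for $\ell<\Lambda$. Use \eqref{eq: resample} with $u=t$ at level $\Lambda$ and with $u=\beta_\ell$ at the lower levels. We obtain an event $\mathcal E$ of probability at least $1-3e^{-t^2}$ on which
\begin{equation}\label{eq: event}
\|A(X-Y^\Lambda)\|\le CKt,\qquad\|A(Y^\Lambda-Y^\ell)\|\le CK\beta_\ell\quad\text{for all }\ell<\Lambda.
\end{equation}

\medskip
{\bf Step 4: stability of the gradient.} To stay away from the singularity of the norm at zero, we work with $\psi=\max(f,h)$. A subgradient of $\psi$ is $w(x)=A^*J(Ax-y)$ if $f(x)\ge h$, and $w(x)=0$ otherwise. Put
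$$
w=w(Y^\Lambda),\qquad w^\ell=A^*J(AY^\ell-y).
$$
We claim that on $\mathcal E\cap\{w\ne0\}$,
\begin{equation}\label{eq: stability}
\|w-w^\ell\|_2\le C\omega\big(Ke^{-c_2\kappa4^\ell}\big),\qquad\ell<\Lambda,
\end{equation}
where $c_2=c_1/j$ and $j$ is a large absolute constant. Let $z=e^{-c_2\kappa4^\ell}$. If $Kz\ge\kappa$, the claim follows from \eqref{eq: omega lower}, as the left side is at most $2$. Otherwise $z<\kappa/K<0.6$. By \eqref{eq: J}, \eqref{eq: h} and \eqref{eq: event}, the left side is then at most
$$
4\omega(CK\beta_\ell/h)\le4\omega(CK^3\kappa^{-1}z^j)\le4\omega(Kz),
$$
since $CK^2\kappa^{-1}z^{j-1}\le C(0.6)^{j-3}\le1$.

The function $H(s)=\omega(Ke^{-\kappa s})^2$ is nonincreasing and at most $1$. So \eqref{eq: stability} and \eqref{eq: Lambda} imply that on $\mathcal E\cap\{w\neq0\}$,
\begin{equation}\label{eq: Dini sum}
\sum_{\ell<\Lambda}4^\ell\|w-w^\ell\|_2^2\le C\int_0^{4^\Lambda}H(c_2s)\,ds\le C\Gamma(n/t^2)^2.
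\end{equation}

\medskip
{\bf Step 5: bounding $Q$.} We shall apply \eqref{eq: gradient} to $Y=Y^\Lambda$. Then $Y-Y'=X^\Lambda-Z$, where $Z$ is an independent copy of $X^\Lambda$, and
$$
Q(Y-Y',w)\le2Q(X^\Lambda,w)+2Q(Z,w).
$$
The weights $\min(1,t^2w_i^2)$ lie in $[0,1]$, sum to at most $t^2$, and are independent of $Z$. Since $\E\exp(Z_i^2/K^2)\le2$, Jensen's inequality gives $\E\exp(Q(Z,w)/K^2)\le2^{t^2}$. So $Q(Z,w)\le2K^2t^2$ with probability at least $1-e^{-t^2}$.

For the other term, put $\lambda_i^\ell=\min(1,t^2(w_i^\ell)^2)$. We have
$$
(X_i^\Lambda)^2\le4K^2\Big(1+\sum_{\ell<\Lambda}4^\ell\xi_i^\ell\Big),\qquad
\min(1,t^2w_i^2)\le2\lambda_i^\ell+2t^2(w_i-w_i^\ell)^2.
$$
Therefore
\begin{equation}\label{eq: Q}
Q(X^\Lambda,w)\le8K^2\Big(t^2+W+t^2\sum_{\ell<\Lambda}4^\ell\|w-w^\ell\|_2^2\Big),\qquad
W:=\sum_{\ell<\Lambda}4^\ell\sum_i\xi_i^\ell\lambda_i^\ell.
\end{equation}
Condition on the construction up to $X^\ell$. This fixes $\lambda^\ell$ and all earlier terms of $W$, while $\xi^\ell$ is independent of them. By convexity of the exponential,
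$$
\E_{\xi^\ell}\exp\Big(\frac{4^\ell}2\sum_i\xi_i^\ell\lambda_i^\ell\Big)
\le\prod_i\big(1+2e^{-4^\ell/2}\lambda_i^\ell\big)\le\exp\big(2e^{-4^\ell/2}t^2\big).
$$
Integrating out the levels one at a time, starting from the last, gives $\E e^{W/2}\le e^{t^2}$. So $W\le4t^2$ with probability at least $1-e^{-t^2}$. Since $Q$ vanishes when $w=0$, we conclude from \eqref{eq: Dini sum} and \eqref{eq: Q} that
$$
\Pr{Q(Y-Y',w)>CK^2t^2\Gamma(n/t^2)^2}\le5e^{-t^2}.
$$

\medskip
{\bf Step 6: from tails to moments.} Insert this into \eqref{eq: gradient}, and use the first bound in \eqref{eq: event} to replace $Y^\Lambda$ by $X$. For every $t\ge1$ we get
$$
\Pr{|\psi(X)-\psi(X')|>CKt\,\Gamma(n/t^2)}\le Ce^{-t^2/4}.
$$
For $t\ge\sqrt p$ we have $\Gamma(n/t^2)\le\Gamma(n/p)$. Integration and Jensen's inequality thus yield
$$
\|\psi(X)-\E\psi(X)\|_{L^p}\le CK\sqrt p\;\Gamma(n/p).
$$
It remains to return to $f$. Note that $\E\psi(X)\ge2h$. Wherever $f\ne\psi$ we have $\psi=h$, and so $0\le\psi-f\le h\le\E\psi(X)-\psi$. Hence $|f-\E\psi(X)|\le2|\psi-\E\psi(X)|$ everywhere. It follows that $\|f(X)-\E f(X)\|_{L^p}\le4\|\psi(X)-\E\psi(X)\|_{L^p}$.
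\end{proof}

\subsection{Matching examples}\label{s: lower}

We need two examples. The first accounts for the initial part of the integral defining $\Gamma$. The second is the construction of Section 1 with finitely many levels.

\begin{proof}[Proof of Theorem~\ref{thm: moments}(ii)]
Let $q=4/\kappa\in[6,\infty]$ and $S=\log(n/p)$. In both examples $F$ has dimension at most $n$, and $A$ is one half of the coordinate projection onto $F$. The norm has the form considered in Step 4 of Section 1, with $\eta=0$ or $\eta=1/2$. In particular $\|A\|\le1$.

We first check the conditions on $\rho_F$. They are trivial if $\kappa=0$. Otherwise \eqref{eq: Delta B}, \eqref{eq: Delta F} and \eqref{eq: omega lower} give
$$
\rho_F(\tau)\le\min(\tau,q\tau^2)+C\rho(\tau)\le C'\rho(\tau).
$$
In the notation of that step, we also have $\Delta\|\cdot\|_F\le\Delta B+\|v\|_F-B(v)\le q\tau^2+\tau/2$. Take $\tau=1/(4q)$. Since $\rho_F$ is $1$-Lipschitz,
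$$
1-\rho_F(1)\ge\tau-\rho_F(\tau)\ge\frac1{16q}=\frac\kappa{64}.
$$

\medskip
{\bf One level.} Let
$$
m=\big\lfloor\min\big(n/(2p),(Kq)^{q/2}\big)\big\rfloor,\qquad k=\lceil p\rceil,\qquad L^2=\tfrac12K^2\log m.
$$
Then $km\le n$ and $m\ge K^3$, so $L^2/m<1$. Let $X_i$ be symmetric, with $|X_i|=L$ with probability $1/m$ and $|X_i|=b\le1$ otherwise, where $b$ makes the variance equal to one. As before, $X\in\SG(K)$. Let $F$ be the $\ell_2$-sum of $k$ copies of $\ell_q^m$.

We have $m^{2/q}\le L^2/2$. Indeed, if $\log m\le q$, then $m^{2/q}\le e^2\le L^2/2$. Otherwise $m^{2/q}\le Kq\le\frac14K^2\log m$. This is condition (b) of Lemma~\ref{lem: rare} with $r=q$. Condition (c), with $\tau=0$, holds because $\E\|X_I\|_q^2\le(m+L^q)^{2/q}\le2L^2$ on each block $I$; for $q=\infty$ it is obvious. The lemma gives the lower bound
\begin{equation}\label{eq: one level}
c\sqrt p\,L\ge cK\sqrt p\,\big(1+\min(S,q\log(Kq))\big)^{1/2}.
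\end{equation}
Since $\Gamma(n/p)^2\le1+S$, this settles the case $\kappa=0$.

\medskip
{\bf Many levels.} Let $\kappa>0$, and use the parameters of Step 1 of Section 1. As $s_1\le Cq\log(Kq)$, the bound \eqref{eq: one level} suffices if $S<2s_1$. Otherwise choose $\Lambda$ with $2s_\Lambda\le S<2s_{\Lambda+1}$. Put $R=p/\tau_\Lambda$ and $\eta=1/2$. Let $\omega_\ell=\omega(\tau_\ell)$ and $k_\ell=\lceil R\tau_\ell\rceil$ for $\ell\le\Lambda$, and let $\omega_\ell=k_\ell=0$ for $\ell>\Lambda$. The dimension is
$$
\sum_{\ell\le\Lambda}k_\ell m_\ell\le2Rm_\Lambda\sum_\ell\tau_\ell\le pm_\Lambda^2\le n.
$$
Since \eqref{eq: k} holds, Lemma~\ref{lem: rare} gives the lower bound $c\sqrt p\,V$, where $V^2=\sum_\ell a_\ell^2L_\ell^2$.

For $s\ge2s_\ell$ we have $Ke^{-\kappa s}\le K\tau_\ell^2\le\tau_\ell$. Splitting the integral at the points $2s_\ell$ and using \eqref{eq: weights large}, we find
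$$
\Gamma(n/p)^2\le1+2s_1+6\sum_{\ell\le\Lambda}s_\ell\omega_\ell^2\le Cs_1+CV^2/K^2.
$$
If the first term dominates, the one-level example has the required fluctuations. If the second does, the many-level example has them.
\end{proof}

\section{Two applications}

By Theorem~\ref{thm: threshold}, the concentration inequality of \cite{RV} can be destroyed by an arbitrarily small fixed distortion of the norm. In dimension $n$, the distortion that it tolerates is $1+O(1/\log n)$, and no more.

\begin{corollary}[Almost Euclidean norms]
Let $n\ge2$ and $0<\delta\le1$. If a norm on $\R^n$ satisfies $\|x\|_2\le\|x\|\le(1+\delta)\|x\|_2$ and $X\in\SG(K)$, then
$$
\big\|\,\|X\|-\E\|X\|\,\big\|_{\psi_2}\le CK\sqrt{1+\log K+\delta\log n}.
$$
Conversely, if $\delta\log n\ge C$, then $\Var\|X\|\ge c\delta\log n$ for some such norm and some $X\in\SG(4)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm: moments}(i) with the modulus $\rho$ of the given norm. If $\delta\ge1/4$, the bound $\Gamma(n)^2\le1+\log n$ is enough. Otherwise we use
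$$
\rho(\tau)\le(1+\delta)\sqrt{1+\tau^2}-1\le\delta+\tau^2 .
$$
This gives $\kappa\ge1/5$ and, by monotonicity, $\omega(\tau)\le2\max(\tau,\sqrt\delta)$. Since also $\omega\le1$, we obtain $\Gamma(n)^2\le C(1+\log K+\delta\log n)$.

For the converse, note that $n$ is large, and let $m=\lfloor n^{1/4}\rfloor$. For $x=(x',x'')\in\R^m\times\R^{n-m}$ put
$$
\|x\|=\max\big(\|x\|_2,\ \sqrt\delta\,\|x'\|_\infty+\|x''\|_2\big)\le\sqrt{1+\delta}\,\|x\|_2.
$$
Let the coordinates of $X''$ be random signs. Let those of $X'$ have the one-level law of Section~\ref{s: lower}, with this $m$ and with $L^2=8\log m$. Since $mL\le2\sqrt{\delta(n-m)}$,
$$
\|X\|_2\le\sqrt{n-m}+\frac{mL\|X'\|_\infty}{2\sqrt{n-m}}\le\sqrt{n-m}+\sqrt\delta\,\|X'\|_\infty .
$$
So $\|X\|$ equals the right side. The variable $\|X'\|_\infty$ takes each of the values $L$ and $b\le1$ with probability at least $1/4$, and the variance bound follows.
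\end{proof}

The second application extends \cite[Corollary 3.1]{RV} to non-Euclidean distances. It covers, in particular, every space with $\rho_E(\tau)=O(\tau^r)$ for some $r>1$.

\begin{corollary}[Distance to a subspace]
Let $E$ be a normed space with $\dim E\ge2$ and $D(\rho_E)<\infty$, and let $V$ be a closed subspace. Let $A:\R^n\to E$ be linear and $X\in\SG(K)$. Then the distance $d=\inf_{v\in V}\|AX-v\|_E$ satisfies
$$
\Pr{|d-\E d|>t}\le2\exp\Big(-\frac{c_E\,t^2}{K^2(1+\log K)\|A\|^2}\Big),\qquad t\ge0,
$$
where $c_E>0$ depends only on $\rho_E$.
\end{corollary}

\begin{proof}
Lifting vectors of $E/V$ to representatives of almost the same norm shows that $\rho_{E/V}\le\rho_E$. Apply Theorem~\ref{thm: threshold}(ii) to the composition of $A$ with the quotient map.
\end{proof}

\end{document}
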